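# Optimal Single-Critic Duality for Relaxed Wasserstein Distances with Applications to GANs

Claude

*Autonomous unpublished manuscript*

## Abstract

Relaxed Wasserstein (RW) distances are optimal transport costs built from Bregman divergences. Their use in generative adversarial networks (GANs) rests on a duality theorem with a single critic. That theorem leaves two problems open: (i) its critic class is unidentified and depends on the distributions being compared; (ii) its explicit bounds do not determine the distance up to any factor. In this paper, we give an explicit critic class and gradient penalty that determine the RW distance between all pairs of distributions up to a dimension-free factor. For Euclidean and Mahalanobis costs the factor is $3+2\sqrt2$, and no concave critic problem with a gradient penalty on the data does better. For the Kullback–Leibler (KL) cost on $[a,b]^d$ the factor is $O(1+\log(b/a))$, the optimal order for classes containing the linear critics. When the dual domain is convex, such a class achieves a finite factor if and only if the cost has bounded asymmetry.

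## 1. Introduction

Wasserstein GANs [1] are practical because the Kantorovich–Rubinstein formula turns a transport problem into a maximization over one function, the critic. Guo, Hong, Lin and Yang [2] replaced the Euclidean ground cost by a Bregman divergence $B_\phi$. Their duality theorem [2, Theorem 3.1] reads

$$RW_\phi(\mu,\nu)=\sup_{f\in\hat{\mathcal F}}\Big\{\int f\,d\mu-\int f\,d\nu\Big\},\qquad \mathcal F_l\subseteq\hat{\mathcal F}\subseteq\mathcal F_u. \tag{1}$$

Only $\mathcal F_l$ and $\mathcal F_u$ are explicit. On a convex domain the first gives the bound $0$, while the second can overestimate by an unbounded factor (Remark 1).

Other known results do not close this gap. A change of variables reduces Bregman transport to quadratic transport [4, 5]. The resulting exact dual contains a Legendre transform, so each sample requires an inner optimization; see [6]. The closest results with a single critic concern $W_2$. Peyre [7] proved $W_2\le2\|\mu-\nu\|_{\dot H^{-1}(\mu)}$; see [8, 9] for other costs. Bołbotowski and Bouchitté [10] extended an inequality of Rio to all dimensions, proving $W_2^2\le4Z_2$ for the Zolotarev distance $Z_2$. Neither inequality can be reversed for general distributions. Milne and Nachman [11] showed that the one-sided gradient penalty used in Wasserstein GANs computes a congested transport cost.

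In this paper, we prove a two-sided version of (1) with a fixed class of critics, and we determine how accurate such a formula can be. In the quadratic case it reads

$$\tfrac12W_2^2(\mu,\nu)\le\sup_f\Big\{\int f\,d(\mu-\nu)-\frac1{4+3\sqrt2}\int\|\nabla f\|^2d\mu\Big\}\le(3+2\sqrt2)\,\tfrac12W_2^2(\mu,\nu), \tag{2}$$

where $f$ ranges over the $C^1$ functions with $\nabla^2f\succeq-(1+1/\sqrt2)I$ in the weak sense. The penalty in (2) is the $R_1$ regularizer of [12]. To our knowledge, even this case is new.

We make three contributions. First, we prove such a formula for every Bregman cost of bounded asymmetry, with no assumption on the distributions. This includes all four costs listed in [2]. Second, we prove optimality results that range over both the critic class and the penalty. They show that the factor in (2) cannot be lowered, so an exact formula of this type is impossible. Finally, we derive one reversible inequality containing those of [7] and [10] on $\mathbb R^d$, and a gradient formula for the generator.

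Our critics are Bregman versions of the Lasry–Lions double envelope [13]. The comparison of sup-convolutions of semiconvex functions with squared gradients appears in the work of Gozlan, Roberto and Samson [14] on transport-entropy inequalities.

**Organization.** Section 2 defines critic games and their distortion. Section 3 proves the duality theorem and its optimality. Section 4 gives applications, and Section 5 states what remains open.

**Notations.** We write $\|\cdot\|$ for the Euclidean norm, $D_{\mathcal X}$ for the diameter of $\mathcal X$, and $\mathcal P(\mathcal X)$ for its Borel probability measures. For any differentiable $F$, convex or not, we set $B_F(x,y)=F(x)-F(y)-\langle\nabla F(y),x-y\rangle$.

## 2. Relaxed Wasserstein distances and critic games

Let $\mathcal X\subset\mathbb R^d$ be compact and convex with nonempty interior. Let $\phi$ be $C^1$ near $\mathcal X$ and strictly convex on $\mathcal X$, and abbreviate $B=B_\phi$. The RW distance is

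$$RW_\phi(\mu,\nu)=\min_\pi\int B(x,y)\,d\pi(x,y),$$

where $\pi$ ranges over the couplings of $\mu,\nu\in\mathcal P(\mathcal X)$. By Kantorovich duality [3, Theorem 5.10], there are continuous $g,h$ with

$$g(x)=\min_{y\in\mathcal X}\{h(y)+B(x,y)\},\qquad RW_\phi(\mu,\nu)=\int g\,d\mu-\int h\,d\nu. \tag{3}$$

The function $\phi-g$ is a maximum of affine functions, hence convex.

Put $x^*=\nabla\phi(x)$, $\mathcal X^*=\nabla\phi(\mathcal X)$ and $\psi(\xi)=\max_{x\in\mathcal X}\{\langle x,\xi\rangle-\phi(x)\}$. Strict convexity gives $\psi\in C^1(\mathbb R^d)$ and $\nabla\psi(x^*)=x$. We use the standard identities

$$B(x,y)=B_\psi(y^*,x^*),\qquad B(x,y)=B(x,z)+B(z,y)+\langle x-z,z^*-y^*\rangle. \tag{4}$$

**Remark 1.** In (1), $\mathcal F_l$ is defined by $|f(x)-f(x')|\le B(x,x')$, and $\mathcal F_u$ by $|f(x)-f(x')|\le\sup_y|B(x,y)-B(x',y)|$. If a segment $[x,y]$ is cut into $n$ equal pieces, their costs add up to at most $\langle x-y,x^*-y^*\rangle/n$. Hence any $f$ satisfying $f(x)-f(y)\le KB(x,y)$ for all $x,y$ is constant. So $\mathcal F_l$ contains only constants, and no class independent of $(\mu,\nu)$ satisfies (1), even up to a factor. Also, $\mathcal F_u$ contains every $B(\cdot,y)$. For quadratic $\phi$ and the pair $(\delta_x,\delta_{x'})$, it therefore gives a value of order $\|x-x'\|$ instead of $\|x-x'\|^2$.

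This obstruction leads us to allow a gradient penalty on the data $\mu$.

**Definition.** A *critic game* consists of a class $\mathcal F\subseteq C^1(\mathbb R^d)$ containing $0$ and a continuous penalty $P:\mathcal X\times\mathbb R^d\to[0,\infty)$ with $P(x,0)=0$. Its value is

$$V(\mu,\nu)=\sup_{F\in\mathcal F}\Big\{\int F(x^*)\,d(\mu-\nu)(x)-\int P\big(x,\nabla F(x^*)\big)\,d\mu(x)\Big\}.$$

The game is *concave* if $\mathcal F$ is convex and each $P(x,\cdot)$ is convex. It has *distortion* $K$ if

$$RW_\phi(\mu,\nu)\le V(\mu,\nu)\le K\,RW_\phi(\mu,\nu)\quad\text{for all }\mu,\nu\in\mathcal P(\mathcal X).$$

The critic is $f=F\circ\nabla\phi$. As in (1), the model $\nu$ enters only through $-\int f\,d\nu$.

For $\lambda,s>0$, the *canonical game* is given by

$$\mathcal F_\lambda=\{F\in C^1(\mathbb R^d):B_F(y^*,x^*)\ge-\lambda B(x,y)\ \text{for all }x,y\in\mathcal X\},$$

$$P_s(x,q)=\max_{y\in\mathcal X}\{\langle q,x^*-y^*\rangle-sB(x,y)\}.$$

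We denote its value by $V_{\lambda,s}$. This game is concave, and $\mathcal F_\lambda$ contains all linear functions.

**Remark 2.** The penalty is explicit in the usual examples. For separable $\phi$ on a box, the maximizing $y$ is $x-q/s$ clipped to the box. For $\phi=\frac12\|\cdot\|^2$ we have $P_s(x,q)\le\|q\|^2/(2s)$, with equality when $x-q/s\in\mathcal X$.

The *asymmetry* of $\phi$ is

$$A_\phi=\sup_{x\ne y}\frac{B(x,y)}{B(y,x)}\in[1,\infty],$$

the reciprocal of the symmetry coefficient of [15]. Let $K_\phi$ be the infimum of the distortions of all concave games whose class contains the linear functions. Table 1 collects our bounds. All upper bounds come from canonical games.

**Table 1.** Bounds on $K_\phi$ in every dimension. Here $0<a<b$ and $R=b/a$.

| Cost | Lower bound | Upper bound |
|---|---|---|
| Euclidean, Mahalanobis | $3+2\sqrt2$ | $3+2\sqrt2$ |
| KL on $[a,b]^d$ | $\max\{3+2\sqrt2,\ \frac12\log R-1\}$ | $19\max\{2,\log R\}$ |
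| Itakura–Saito on $[a,b]^d$ | $\frac{R-1}{2\log R}-1$ | $38R$ |
| Any $\phi$ with $\mathcal X^*$ convex | $\frac12(A_\phi-1)$ | $(4A_\phi)^{6\log_2(4A_\phi)}$ |

## 3. Main Results

We start with the easier half of the duality, which holds for every $\phi$.

**Proposition 1.** *For all $\lambda,s>0$, we have $V_{\lambda,s}\le(\lambda+s)RW_\phi$.*

*Proof.* For $F\in\mathcal F_\lambda$ and $x,y\in\mathcal X$,

$$F(x^*)-F(y^*)\le\langle\nabla F(x^*),x^*-y^*\rangle+\lambda B(x,y)\le P_s(x,\nabla F(x^*))+(\lambda+s)B(x,y).$$

Integrate against an optimal coupling. ∎

Our duality theorem supplies the other half.

**Theorem 3.1.** *In each of the following cases, all $\mu,\nu\in\mathcal P(\mathcal X)$ satisfy*

$$RW_\phi(\mu,\nu)\le V_{\lambda,s}(\mu,\nu)\le(\lambda+s)\,RW_\phi(\mu,\nu).$$

*(a) $\phi(x)=x^\top\Sigma x$ with $\Sigma\succ0$, $\lambda=1+1/\sqrt2$ and $s=2+3/\sqrt2$. Here $\lambda+s=3+2\sqrt2$.*

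*(b) $\phi(x)=\sum_i\phi_i(x_i)$ on $\mathcal X=\prod_i[a_i,b_i]$, with $\phi_i\in C^3$ and $\phi_i''>0$. Here $\lambda=\max\{2,\Gamma\}$ and $s=18\lambda$, where*

$$\Gamma=\max_i\Big\{\big(\phi_i'(b_i)-\phi_i'(a_i)\big)\max_{[a_i,b_i]}\frac{|\phi_i'''|}{(\phi_i'')^2}\Big\}.$$

*(c) $A=A_\phi<\infty$, $\beta=\log_2(4A)$, $\lambda=64A^3(32A\beta)^\beta$ and $s=2A^2\lambda$. Here $\lambda+s\le(4A)^{6\beta}$.*

Two lemmas prepare the proof. The first produces critics from envelopes.

**Lemma 3.2.** *Let $g,h$ be as in (3), let $f_0$ be continuous on $\mathcal X$, and let $P$ be a penalty that is convex in its second argument. Put*

$$f(z)=\max_{x\in\mathcal X}\{f_0(x)-\lambda B(x,z)\}. \tag{5}$$

*Suppose that $f\le h$ and that, for every $z\in\mathcal X$ and every maximizer $x$ in (5),*

$$P(z,\lambda(x-z))\le f(z)-g(z). \tag{6}$$

*Then the game $(\mathcal F_\lambda,P)$ has value at least $RW_\phi(\mu,\nu)$ at $(\mu,\nu)$.*

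*Proof.* The function $u(\xi)=\max_x\{f_0(x)-\lambda\phi(x)+\lambda\langle x,\xi\rangle\}$ is convex and Lipschitz, and $f(z)=u(z^*)-\lambda\psi(z^*)$. Its subdifferential at $z^*$ is $\lambda$ times the convex hull of the maximizers in (5).

Let $u_k$ be mollifications of $u$, and put $F_k=u_k-\lambda\psi$. Since $u_k$ is convex, (4) gives $F_k\in\mathcal F_\lambda$. Moreover, $F_k(z^*)\to f(z)$ uniformly. The gradients $\nabla u_k(z^*)$ are uniformly bounded, and their cluster points lie in $\partial u(z^*)$. By (6) and the convexity and continuity of $P$,

$$\limsup_kP(z,\nabla F_k(z^*))\le f(z)-g(z).$$

By Fatou's lemma, the value is at least $\int g\,d\mu-\int f\,d\nu\ge RW_\phi(\mu,\nu)$. ∎

The second lemma is a quantitative form of known facts. Bounded asymmetry implies a quasi-triangle inequality [16], and a quasi-metric is comparable to a power of a metric [17, 18].

**Lemma 3.3.** *Let $A=A_\phi<\infty$ and $\beta=\log_2(4A)$. Then*

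$$B(x,y)\le2A\big(B(x,z)+B(y,z)\big)\quad\text{for all }x,y,z\in\mathcal X, \tag{7}$$

*and there is a continuous metric $\rho$ on $\mathcal X$ with $B\le\rho^\beta\le16A^3B$.*

*Proof.* Let $x_t=y+t(x-y)$ and $k(t)=B(x_t,y)$. Then

$$tk'(t)=B(x_t,y)+B(y,x_t)\ge(1+1/A)k(t),$$

so $2k(1/2)\le2^{-1/A}k(1)$. The quantity $B(x,z)+B(y,z)-2B(x_{1/2},z)$ does not depend on $z$. At $z=y$ it is at least $(1-2^{-1/A})B(x,y)\ge B(x,y)/(2A)$. This proves (7).

By (7), the function $D(x,y)=\max\{B(x,y),B(y,x)\}^{1/\beta}$ satisfies $D(x,y)\le2\max\{D(x,z),D(z,y)\}$. Frink's lemma [17] states that a symmetric nonnegative function with this property, vanishing exactly on the diagonal, admits a metric $\rho$ with $D\le\rho\le4D$. The upper bound makes $\rho$ continuous. Finally, $4^\beta=16A^2$ and $B\le D^\beta\le AB$. ∎

**Proof of Theorem 3.1.** By Proposition 1, it remains to check the hypotheses of Lemma 3.2 with $P=P_s$.

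For (a) and (b), take $f_0=g$. Then $f\le h$ by (3), since $\lambda>1$. Fix $z$, and let $x$ be a maximizer in (5), that is, a minimizer of $\Phi=\lambda B(\cdot,z)-g$. The function $\Phi-(\lambda-1)B(\cdot,x)$ differs from $\phi-g$ by an affine function, so it is convex. It has the same directional derivatives at $x$ as $\Phi$, so it is also minimized at $x$. Evaluating it at $z$ gives the three-point inequality (cf. [19])

$$f(z)-g(z)\ge(\lambda-1)B(z,x). \tag{8}$$

Thus (6) follows once we show

$$\lambda\langle x-z,z^*-y^*\rangle\le(\lambda-1)B(z,x)+sB(z,y)\quad\text{for all }y\in\mathcal X. \tag{9}$$

**Proving (a):** The left side of (9) is $2\lambda(x-z)^\top\Sigma(z-y)$. Since $s=\lambda^2/(\lambda-1)$, (9) is Young's inequality for the inner product defined by $\Sigma$.

**Proving (b):** We prove (9) in each coordinate $i$. Put $L=\phi_i'(b_i)-\phi_i'(a_i)$ and $\kappa=\lambda/L$. By (3), $g$ is $L$-Lipschitz in its $i$th variable. Moving $x_i$ toward $z_i$ decreases $\lambda B(x,z)$ at rate $\lambda|x_i^*-z_i^*|$. The maximality of $x$ therefore forces

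$$\delta:=\kappa|x_i^*-z_i^*|\le1.$$

Let $\psi_i$ be the conjugate of $\phi_i$, and put $c=\psi_i''(z_i^*)$ and $v=\kappa|y_i^*-z_i^*|$. On the range of $\phi_i'$, the function $\log\psi_i''$ has derivative $-\phi_i'''/(\phi_i'')^2$, so it is $\kappa$-Lipschitz. Integration gives

$$|x_i-z_i|\le\frac c\kappa(e^\delta-1)\le\frac{2c\delta}\kappa,\qquad B_{\phi_i}(z_i,y_i)\ge\frac c{\kappa^2}(e^{-v}-1+v)\ge\frac c{3\kappa^2}\min\{v,v^2\}.$$

Likewise, $B_{\phi_i}(z_i,x_i)\ge c\delta^2/(3\kappa^2)$. Since $\lambda-1\ge\lambda/2$, it suffices to have

$$2\delta v\le\delta^2/6+6\min\{v,v^2\}.$$

This is Young's inequality when $v\le1$, and it follows from $\delta\le1$ when $v\ge1$.

**Proving (c):** With $\rho$ from Lemma 3.3, take

$$f_0(x)=\min_{y\in\mathcal X}\{h(y)+2\rho(x,y)^\beta\}.$$

Then $f_0(x)\le h(z)+32A^3B(x,z)$, so $f\le h$. Fix $z$, and let $r$ be the $\rho$-distance from $z$ to a minimizer defining $f_0(z)$. By (3) and $B\le\rho^\beta$,

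$$f(z)\ge f_0(z)\ge g(z)+r^\beta. \tag{10}$$

The triangle inequality gives $f_0(x)-f_0(z)\le2\big((r+\rho(x,z))^\beta-r^\beta\big)$. Put $\varepsilon=1/(16A\beta)$. If $\rho(x,z)\le\varepsilon r$, this bound is at most $2(e^{\varepsilon\beta}-1)r^\beta\le r^\beta/(4A)$. Otherwise it is at most $2(2/\varepsilon)^\beta\rho(x,z)^\beta\le\frac\lambda2B(x,z)$.

A maximizer $x$ in (5) therefore satisfies

$$\lambda B(x,z)\le f_0(x)-f_0(z)\le\frac{r^\beta}{4A}+\frac\lambda2B(x,z),$$

so $2A\lambda B(x,z)\le r^\beta$. By (4) and (7), for every $y\in\mathcal X$,

$$\lambda\langle x-z,z^*-y^*\rangle\le\lambda B(x,y)\le2A\lambda B(x,z)+2A^2\lambda B(z,y)\le r^\beta+sB(z,y).$$

Together with (10), this gives (6). Finally, $\beta\ge2$ implies $32A\beta\le2^{3\beta}$, and hence

$$\lambda+s\le192A^5\,2^{3\beta^2}\le2^{5\beta+3\beta^2}\le(4A)^{6\beta}.\qquad∎$$

**Remark 3.** For $\phi=\frac12\|\cdot\|^2$, the larger penalty $\|q\|^2/(2s)$ equals $(\lambda-1)B(z,x)$ at $q=\lambda(x-z)$. By (8), it also satisfies (6). Lemma 3.2 and Proposition 1 then give (2) for all $\mu,\nu\in\mathcal P(\mathcal X)$.

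The next theorem limits what any other choice of critics and penalty can achieve.

**Theorem 3.4.** *Let $(\mathcal F,P)$ be a critic game with distortion $K$.*

*(i) If the game is concave and $\mathcal F$ contains the linear functions, then the canonical game with $\lambda=s=K$ has distortion $2K$.*

*(ii) If $\mathcal F$ contains the linear functions and $\mathcal X^*$ is convex, then $K\ge(A_\phi-1)/2$.*

*(iii) If the game is concave, and $\phi$ is $C^2$ with positive definite Hessian near some interior point of $\mathcal X$, then $K\ge3+2\sqrt2$.*

Part (i) shows that canonical games achieve $K_\phi$ within a factor of two for every $\phi$. Part (ii) and Theorem 3.1(c) show that, for convex $\mathcal X^*$, we have $K_\phi<\infty$ if and only if $A_\phi<\infty$. Part (iii) does not require linear critics. Its constant comes from the following one-dimensional lemma.

**Lemma 3.5.** *Let $\lambda,s\ge0$, and let $v$ be Lipschitz on $[-1,1]$ with $v(\pm1)\le0$. Suppose that $2v(0)-v(t)-v(-t)\le\lambda t^2$ for all $t$. Suppose also that, for every $w\in\mathbb R$,*

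$$v(t)+wv'(t)+\tfrac s2w^2\ge\tfrac12(1-|t|)^2\quad\text{for almost every }t.$$

*Then $\lambda+s\ge3+2\sqrt2$.*

*Proof.* Letting $w$ range over the rationals gives

$$2v\ge(1-|t|)^2,\qquad(v')^2\le s\big(2v-(1-|t|)^2\big)\quad\text{a.e.}$$

Hence $v(\pm1)=0$ and $|(\sqrt{2v})'|\le\sqrt s$. It follows that $a=\sup_{|t|<1}2v(t)/(1-|t|)^2$ is finite and at least $1$.

Now $|v'|\le\sqrt{s(a-1)}\,(1-|t|)$. Integrating from the nearer endpoint gives $a\le\sqrt{s(a-1)}$. Thus $a>1$ and $s\ge a^2/(a-1)$.

At $t=1-1/a$, the second-difference bound gives $1\le2v(0)\le1/a+\lambda t^2$, so $\lambda\ge a/(a-1)$. Therefore

$$\lambda+s\ge\frac{a^2+a}{a-1}=3+(a-1)+\frac2{a-1}\ge3+2\sqrt2.\qquad∎$$

**Proof of Theorem 3.4.** Applied to Dirac masses, the bound $V\le K\,RW_\phi$ says that

$$F(x^*)-F(y^*)\le P(x,\nabla F(x^*))+KB(x,y)\quad\text{for all }F\in\mathcal F,\ x,y\in\mathcal X. \tag{11}$$

If $\mathcal F$ contains the linear functions, this implies $P\ge P_K$.

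**Proving (i):** Fix $F\in\mathcal F$, $x\in\mathcal X$ and $t\in(0,1)$. The function $t\big(F-\langle\nabla F(x^*),\cdot\rangle\big)$ is a convex combination of $F$ and a linear function, so it lies in $\mathcal F$. Its gradient vanishes at $x^*$, and (11) gives $-tB_F(y^*,x^*)\le KB(x,y)$. Letting $t\to1$ shows that $\mathcal F\subseteq\mathcal F_K$. Hence

$$RW_\phi\le V\le V_{K,K}\le2K\,RW_\phi.$$

**Proving (ii):** Fix $x_0\ne x_1$. Since $\mathcal X^*$ is convex, there are points $x_t\in\mathcal X$ with $x_t^*=(1-t)x_0^*+tx_1^*$. By (4), $k(t)=B(x_0,x_t)$ is convex and $C^1$, and $B(x_t,x_r)=B_k(r,t)$.

Let $\nu=\delta_{x_{1/2}}$. Let $\mu$ be the law of $x_t$ when $t$ has an atom of mass $1/2$ at $0$ and density $\frac12(1-t)^{-2}$ on $(0,1/2)$. For $F\in\mathcal F$, put $u(t)=F(x_t^*)$. Choosing $y=x_1$ in the definition of $P_K$ gives

$$P(x_t,\nabla F(x_t^*))\ge-(1-t)u'(t)-KB_k(1,t).$$

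We use this for $t>0$, and $P\ge0$ at the atom. The objective of $F$ is then at most

$$\frac{u(0)}2-u(1/2)+\frac12\int_0^{1/2}\frac d{dt}\Big[\frac{u(t)+K(k(1)-k(t))}{1-t}\Big]dt=\frac{Kj}2,$$

where $j=k(1)-2k(1/2)$. The atom gives $RW_\phi(\mu,\nu)\ge k(1/2)/2$. Thus $k(1/2)\le Kj$, and so $B(x_0,x_1)=k(1)\le(2K+1)j$.

By convexity, $B(x_1,x_0)=k'(1)-k(1)\ge j$. We conclude that $A_\phi\le2K+1$.

**Proving (iii):** By the inverse function theorem, there is an open ball $U\subset\mathcal X^*$ on which $\psi$ is $C^2$ and $mI\preceq\nabla^2\psi\preceq MI$, with $m>0$. We label points by their dual coordinates. The cost becomes $b(\xi,\eta)=B_\psi(\eta,\xi)$, and we write the penalty as $P(\xi,q)$. The plan is to show that, at small scales, critics that can bend downward more force a larger penalty.

*Step 1: pointwise critics.* Let $C_1,C_2\subset U$ be compact, and let $g,h$ be continuous with $g(\xi)-h(\eta)\le b(\xi,\eta)$ on $C_1\times C_2$. For every $\delta>0$, we claim that some $F\in\mathcal F$ satisfies

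$$F(\xi)-P(\xi,\nabla F(\xi))-F(\eta)\ge g(\xi)-h(\eta)-\delta\quad\text{on }C_1\times C_2. \tag{12}$$

Indeed, consider

$$\int\big(F-P(\cdot,\nabla F)-g\big)\,d\mu-\int(F-h)\,d\nu.$$

This is concave in $F$, and it is affine and continuous in $(\mu,\nu)$ on the compact convex set $\mathcal P(C_1)\times\mathcal P(C_2)$. Its supremum over $F$ is nonnegative, because $V\ge RW_\phi$. Under these conditions, Fan's minimax theorem [20] allows the minimum over $(\mu,\nu)$ and the supremum over $F$ to be exchanged. This proves (12).

*Step 2: prescribing a gradient.* Let $C\subset U$ be a closed ball with center $\bar\xi$ and radius $\sigma$, and let $e$ be a unit vector. Apply (12) on $C\times C$ with

$$g=r\langle e,\cdot\rangle,\qquad h=g+r^2/(2m),\qquad\delta=r^2.$$

Since $P\ge0$, the function $F/r-\langle e,\cdot\rangle$ has oscillation at most $cr$ on $C$, where $c=1+1/(2m)$. After we add $2cr\|\cdot-\bar\xi\|^2/\sigma^2$, it has an interior minimum. There $\|\nabla F/r-e\|\le4cr/\sigma$. For small $r$, we thus have $\|\nabla F/r-e\|<1/(2\sqrt d)$ on a nonempty open subset of $C$.

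Repeat this on nested balls for the $2d$ signed coordinate vectors. Let $\mathcal G\subseteq\mathcal F$ be the convex hull of the resulting critics, and let $U'$ be the last open set. Every unit vector has inner product at least $1/\sqrt d$ with some signed coordinate vector. Hence there is $\tau>0$ such that, for all $\xi\in U'$, the polytope $\{\nabla G(\xi):G\in\mathcal G\}$ has support function at least $\tau$ on the unit sphere. This polytope therefore contains the ball of radius $\tau$ about $0$.

*Step 3: a lower bound on the penalty.* Fix $\xi_0\in U'$ and put $H=\nabla^2\psi(\xi_0)$. Let $\zeta_n\to\xi_0$ and $0<r_n\to0$, and let $p_n,w_n$ be bounded vectors. Suppose that $F_n\in\mathcal F$ satisfies $\nabla F_n(\zeta_n)=O(r_n)$, and that

$$R_n=r_n^{-2}B_{F_n}(\zeta_n+r_nw_n,\zeta_n)$$

is bounded.

By Step 2, there are $G_n\in\mathcal G$ and $\varepsilon_n=O(r_n)$ such that $(1-\varepsilon_n)F_n+\varepsilon_nG_n\in\mathcal F$ has gradient $r_np_n$ at $\zeta_n$. As $\mathcal G$ is the convex hull of finitely many $C^1$ functions, $B_{G_n}(\zeta_n+r_nw_n,\zeta_n)=o(r_n)$. Applying (11) to this convex combination yields

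$$r_n^{-2}P(\zeta_n,r_np_n)\ge-\langle p_n,w_n\rangle-R_n-\tfrac K2\langle Hw_n,w_n\rangle-o(1). \tag{13}$$

Take $F_n=0$, $\|p_n\|=KM$ and $w_n=-p_n/\|p_n\|$. Since the sequences are arbitrary, we get $r^{-2}P(\zeta,rp)\ge KM/3$ whenever $\|p\|=KM$ and $(\zeta,r)$ is close enough to $(\xi_0,0)$. For such $(\zeta,r)$, convexity and $P(\zeta,0)=0$ give

$$\|p\|\le KM+3r^{-2}P(\zeta,rp)\quad\text{for all }p\in\mathbb R^d. \tag{14}$$

*Step 4: the largest downward curvature.* Now fix a vector $e$ with $\langle He,e\rangle=1$. Call a sequence $(F_n,\xi_n,r_n)$ *admissible on $[-N,N]$* if $F_n\in\mathcal F$, $\xi_n\to\xi_0$, $0<r_n\to0$, and

$$\sup_{|t|\le N}\|\nabla F_n(\xi_n+r_nte)\|=O(r_n).$$

Its profiles $u_n(t)=r_n^{-2}F_n(\xi_n+r_nte)$ have uniformly bounded derivatives. Define

$$\lambda=\sup\ \limsup_n\frac{u_n'(t)-u_n'(t')}{t'-t},$$

where the supremum is over all $N$, all admissible sequences and all $t<t'$ in $[-N,N]$.

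The zero sequence shows that $\lambda\ge0$. Apply (13) with $p_n=0$ from $t$ to $t'$ and from $t'$ to $t$, and add the results. This shows that $\lambda\le K$. Put $s=K-\lambda$.

Fix $N\ge2$. The ratio defining $\lambda$ is unchanged by recentering and by multiplying $r_n$ by a constant. After passing to a subsequence, we may therefore choose a sequence admissible on $[-N,N]$ with

$$\lim_n\big(u_n'(-N)-u_n'(N)\big)\ge2N\lambda-1/N.$$

For $t<t'$, subtract the upper bounds that the definition of $\lambda$ gives on $[-N,t]$ and $[t',N]$. We obtain

$$\liminf_n\big(u_n'(t)-u_n'(t')\big)\ge\lambda(t'-t)-1/N.$$

By Fatou's lemma, for $|t|\le1$ and real $w$ with $|w|\le N-1$,

$$\liminf_n\big(-B_{u_n}(t+w,t)\big)\ge\tfrac\lambda2w^2-|w|/N. \tag{15}$$

*Step 5: a test with two targets.* Keep the $\xi_n$ and $r_n$ just chosen. Let $C_1$ be the segment $\{\xi_n+r_nte:|t|\le1\}$, and let $C_2$ consist of its endpoints. Apply (12) with $h=0$, $g=\min_{\eta\in C_2}b(\cdot,\eta)$ and $\delta=r_n^3$. Call the resulting critics $\tilde F_n$.

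Let $v_n$ be their profiles, shifted so that $\max\{v_n(-1),v_n(1)\}=0$. Put $p_n(t)=r_n^{-1}\nabla\tilde F_n(\xi_n+r_nte)$, so that $v_n'=\langle p_n,e\rangle$. Uniformly on $[-1,1]$,

$$v_n(t)-r_n^{-2}P\big(\xi_n+r_nte,\,r_np_n(t)\big)\ge\tfrac12(1-|t|)^2-o(1). \tag{16}$$

By (14), $\|p_n\|\le KM+1+3v_n$ for large $n$. Gronwall's inequality, started at an endpoint where $v_n=0$, bounds $v_n$ and $p_n$ by a constant independent of $n$ and $N$. In particular, $(\tilde F_n,\xi_n,r_n)$ is admissible on $[-1,1]$. The definition of $\lambda$ and Fatou's lemma give

$$\limsup_n\big(2v_n(0)-v_n(t)-v_n(-t)\big)\le\lambda t^2. \tag{17}$$

Next apply (13) with the critics $F_n$ of Step 4, the points $\zeta_n=\xi_n+r_nte$, the vectors $p_n(t)$, and $w_n=we$. Combined with (15) and (16), this gives

$$\liminf_n\big(v_n(t)+wv_n'(t)\big)+\tfrac s2w^2+|w|/N\ge\tfrac12(1-|t|)^2 \tag{18}$$

for $|t|\le1$ and $|w|\le N-1$.

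Integrate (18) over an arbitrary subinterval, using Fatou's lemma. The integrated inequality and (17) both pass to uniform limits. By the Arzelà–Ascoli theorem, we can take such limits along subsequences, first as $n\to\infty$ and then as $N\to\infty$. The limit satisfies the hypotheses of Lemma 3.5. Hence $K=\lambda+s\ge3+2\sqrt2$. ∎

## 4. Applications

**The standard costs.** The first and last rows of Table 1 follow directly from Theorems 3.1 and 3.4. In the other two rows $\mathcal X^*$ is a box, so Theorem 3.4(ii) applies.

For the KL cost, $\phi_i(x)=x\log x$. Then $\Gamma=\log R$ and

$$A_\phi\ge\frac{R\log R-R+1}{R-1-\log R}\ge\log R-1.$$

For the Itakura–Saito cost, $\phi_i(x)=-\log x$. Then $\Gamma=2(R-1)$ and

$$A_\phi\ge\frac{R-1-\log R}{\log R-1+1/R}\ge\frac{R-1}{\log R}-1.$$

These values, together with Theorem 3.4(iii), give the remaining entries.

**Sobolev and Zolotarev bounds.** For the quadratic cost, the same envelope also allows a penalty on both distributions. This changes the generator loss, so it lies outside the games of Theorem 3.4.

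**Corollary 4.1.** *For all $\mu,\nu$ on $\mathbb R^d$ with finite second moments,*

$$\tfrac14W_2^2(\mu,\nu)\le\sup_{\operatorname{Lip}(\nabla f)\le1}\Big\{\int f\,d(\mu-\nu)-\tfrac14\int\|\nabla f\|^2\,d(\mu+\nu)\Big\}\le\tfrac34W_2^2(\mu,\nu).$$

*Both constants are sharp.*

*Proof.* Expand $f$ from $x$ and from $y$ to their midpoint. This gives

$$\begin{aligned}f(x)-f(y)&\le\tfrac12\langle\nabla f(x)+\nabla f(y),x-y\rangle+\tfrac14\|x-y\|^2\\&\le\tfrac14\|\nabla f(x)\|^2+\tfrac14\|\nabla f(y)\|^2+\tfrac34\|x-y\|^2,\end{aligned}$$

and the upper bound follows.

For the lower bound, [3, Theorem 5.10] shows that $\frac12W_2^2$ is the supremum of $\int g\,d\mu-\int h\,d\nu$ over bounded continuous $h$, with $g(x)=\inf_y\{h(y)+\frac12\|x-y\|^2\}$. Put

$$f(z)=\max_x\{g(x)-\|x-z\|^2\}.$$

Since $\|\cdot\|^2-g$ is $1$-strongly convex, $f+\|\cdot\|^2$ is convex with $4$-Lipschitz gradient. Thus $\nabla f$ is $2$-Lipschitz, and $\nabla f(z)=2(x-z)$ at the maximizer $x$. The argument for (8) and the bound $g(x)\le h(z)+\frac12\|x-z\|^2$ give

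$$g+\tfrac18\|\nabla f\|^2\le f\le h-\tfrac18\|\nabla f\|^2.$$

Testing with $f/2$ proves the lower bound.

The constant $3/4$ is attained on a line by $\mu=\delta_1$, $\nu=\delta_0$ and $f'(t)=1+\min\{t,1-t\}$. The constant $1/4$ is sharp even without the penalty [10, Theorem 3.1]. ∎

Dropping the penalty in Corollary 4.1 gives the inequality $W_2^2\le4Z_2$ of [10]. Dropping the Lipschitz constraint gives $W_2\le2\|\mu-\nu\|_{\dot H^{-1}(\mu+\nu)}$, which implies [7, Theorem 1] in this setting. Keeping both makes the inequality reversible.

**Generator gradients.** For exact transport costs, the usual envelope formula can be undefined at every parameter value [21]. Our critics avoid this difficulty.

In cases (a) and (b) of Theorem 3.1, $\phi$ is $m$-strongly convex for some $m>0$. Let $\mathcal C$ consist of the $F\in\mathcal F_\lambda$ with $\|\nabla F\|\le\lambda D_{\mathcal X}$ and $\operatorname{Lip}(\nabla F)\le4\lambda/m$. Let $V_{\mathcal C}$ be the value of the game $(\mathcal C,P_s)$.

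**Corollary 4.2.** *In cases (a) and (b), the game $(\mathcal C,P_s)$ has distortion $\lambda+s$, and an optimal critic always exists.*

*Moreover, let $\mu_\theta$ be the law of $\gamma_\theta(Z)\in\mathcal X$ for $\theta$ in an open subset of a Euclidean space. Suppose that $\theta\mapsto\gamma_\theta(Z)$ is Lipschitz with an integrable constant. Then, for almost every $\theta$, every optimal critic $f=F\circ\nabla\phi$ satisfies*

$$\nabla_\theta V_{\mathcal C}(\mu,\mu_\theta)=-\mathbf E\big[\nabla_\theta f(\gamma_\theta(Z))\big].$$

*Proof.* With $f_0=g$, the function $\lambda\phi-g$ is $(\lambda-1)m$-strongly convex. Hence, in Lemma 3.2, $\nabla u$ and $\nabla u_k$ are $\lambda^2/((\lambda-1)m)$-Lipschitz with values in $\lambda\mathcal X$. Also, $\nabla\psi$ is $1/m$-Lipschitz with values in $\mathcal X$. Since $\lambda/(\lambda-1)\le3$, the critics $F_k$ belong to $\mathcal C$. This proves the distortion bound. Optimal critics exist by the Arzelà–Ascoli theorem, after normalizing $F(0)=0$.

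The critics in $\mathcal C$ are uniformly Lipschitz, so $V_{\mathcal C}(\mu,\mu_\theta)$ is Lipschitz in $\theta$. By the theorems of Rademacher and Fubini, at almost every $\theta$ this function is differentiable and $\gamma_\theta(Z)$ is almost surely differentiable. At such a point, the objective of an optimal critic is differentiable by dominated convergence. It touches $V_{\mathcal C}(\mu,\mu_\theta)$ from below, so the two gradients agree. ∎

## 5. Conclusion

We replaced the unidentified critic class in the duality theorem for RW distances by an explicit class and gradient penalty, valid for all distributions with dimension-free distortion. The optimal distortion is exactly $3+2\sqrt2$ for quadratic costs and has order $1+\log(b/a)$ for the KL cost. Our bounds for the Itakura–Saito cost differ by a logarithm. For general $\phi$, we do not know whether the quasi-polynomial upper bound in $A_\phi$ can be made polynomial. We have not tested the resulting losses numerically.
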